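# Globally approximate block coordinate descent for joint delay-energy optimization in multi-hop D2D networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-hop device-to-device (D2D) networks, choosing routes, bandwidths and powers to minimize a weighted sum of bottleneck delay and total energy is a non-convex problem. Hu, Gondzio and Kou showed that block coordinate descent (BCD) reaches a neighborhood of a stationary point of a smoothed version of it. That guarantee gives neither an iteration bound nor a comparison with the global optimum. This paper obtains both, for the unsmoothed problem. Let $K$ be the number of commodities and $N$ the number of nodes plus commodities. For every fixed $\delta>0$, we compute in randomized polynomial time a feasible $\varepsilon$-stationary point whose cost is within a factor $O(K^{1/2+\delta}\log^2N)$ of the global optimum. In disk networks with distance-dependent gains and equal power budgets, the factor is $O(\log^6N)$ and the algorithm is deterministic. Under the Strongish Planted Clique Hypothesis, the exponent $1/2$ cannot be lowered in general networks, even at the price of polylogarithmic factors. The main tool is a linearization of the Shannon-rate model that loses only a factor $O(\log N)$, whatever the gains, demands and budgets.

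## 1. Introduction

Multi-hop D2D networks relay traffic through battery-powered devices that share a limited spectrum. Service ends when the slowest commodity arrives, and speeding up that commodity costs bandwidth and energy. Hu, Gondzio and Kou [1] model this trade-off as a joint routing and resource allocation (JRRA) problem. Their main theorem [1, Theorem 6] states that inexact BCD converges to an $\varepsilon$-neighborhood of a stationary point of the Log-Sum-Exp (LSE) smoothed objective.

This leaves three gaps.

- A stationary point can cost arbitrarily more than the optimum, even with three nodes (Section 6.1). A link without resources attracts no traffic, and a link without traffic receives no resources.
- The theorem concerns the smoothed objective and does not bound the number of outer iterations.
- Network design algorithms do not apply directly. A link has a single operating point, which fixes its rate, energy per bit, bandwidth and power together. A fast solution and an energy-saving solution therefore cannot simply be superposed. Each node also has its own hard power budget.

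Our contributions are as follows.

- **Linearization.** We reduce JRRA, at a loss of $O(\log N)$, to a design problem in which partial solutions can be superposed (Theorem 1).
- **Global guarantees with stationarity.** We compute a point that meets every budget, is $\varepsilon$-stationary for the unsmoothed objective, and costs at most $\rho$ times the optimum. Here $\rho=O(K^{1/2+\delta}\log^2N)$ in general, and $\rho=O(\log^6N)$ in the network model simulated in [1]. The descent takes $O(\varepsilon^{-3}\log(2K)\log(2\rho))$ outer iterations. This is our main result (Theorem 5).
- **A matching exponent.** Under the Strongish Planted Clique Hypothesis, no polynomial-time algorithm achieves $K^{1/2-\delta}\operatorname{polylog}N$ (Theorem 6).

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 describes the algorithms, which Section 5 analyzes. Section 6 gives the lower bounds, and Section 7 concludes. Complete proofs are in the appendices.

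## 2. Related works

### 2.1 JRRA in multi-hop wireless networks

Xiao, Johansson and Boyd [2] treat simultaneous routing and resource allocation in models where the joint problem is convex. Kesselheim [3] obtains polylogarithmic ratios for routing and scheduling under interference, with schedule length as the objective. Gairing, Harks and Klimm [4] approximate continuous capacity design under equilibrium routing. None of these models has the objective of [1]. We know of no earlier global approximation guarantee or hardness result for that objective.

### 2.2 Algorithmic paradigms: junction trees, buy-at-bulk design, and spanners

**Directed network design.** Chekuri, Even, Gupta and Segev [5] approximate directed Steiner forest within $O(K^{1/2+\delta})$. They observe that either many optimal paths meet at one node, or sharing links saves little. Grigorescu, Kumar and Lin [6] add buy-at-bulk costs and distance constraints. These are the results closest to our general bound, but they minimize a single cost and have no per-node budgets. We use the dichotomy of [5], Zelikovsky's height reduction [7], and the tree rounding of Garg, Konjevod and Ravi [8]. The idea of imposing budgets on every subtree comes from work on degree-bounded trees [9, 10].

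**Undirected network design.** Nonuniform buy-at-bulk has an $O(\log^4K)$-approximation [11], recently improved to $O(\log K)$ by Gholami and Hajiaghayi [12]. We use these results as black boxes.

**Geometric spanners.** Spanners with small degree and few hops are classical [13]. We need a version in which no hop is longer than the link it replaces. We build it from Yao's cone graph [14] and a quadtree ordering, a device also used in [15].

### 2.3 Min-max smoothing and hardness

The descent stage keeps the two blocks of [1] and the LSE smoothing of [1, 16]. Manurangsi, Rubinstein and Schramm [17] introduced the Strongish Planted Clique Hypothesis and used a graph product to exclude ratio $o(\sqrt K)$ for directed Steiner forest. We adapt their idea so that the lower bound survives polylogarithmic factors and applies to Shannon rates.

## 3. System model and problem formulation

| Symbol | Description |
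|---|---|
| $n,\ m,\ K$ | Numbers of nodes, links and commodities; $N=n+K$ |
| $s_k,\ t_k,\ M^k$ | Source, destination and demand of commodity $k$ |
| $B,\ P_i$ | Total bandwidth; power budget of node $i$ |
| $g_e$ | Channel gain of link $e$ divided by the noise density |
| $x_e^k,\ l_e,\ p_e,\ r_e$ | Flow fraction, bandwidth, power and rate |

### 3.1 Network and traffic model

The network is a simple directed graph in which each $t_k\ne s_k$ is reachable from $s_k$. The vector $x^k\in[0,1]^m$ is a unit $s_k$–$t_k$ flow. Demands, gains and budgets are positive rationals. Running times are measured in the binary input length.

### 3.2 Physical layer and resource model

Nonnegative resources $(l,p)$ satisfy
$$
r_e=l_e\log_2\Big(1+\frac{g_ep_e}{l_e}\Big),\qquad \sum_e l_e\le B,\qquad \sum_{e\text{ leaving }i}p_e\le P_i .
$$
A link with $l_ep_e=0$ has rate zero, carries no flow, and contributes nothing to the cost.

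A *disk network* has its nodes at distinct rational points of the plane, with a link $(i,j)$ exactly when $i$ and $j$ are within a given range. Its gains are a nonincreasing function of link length, and all $P_i$ are equal. The simulation model of [1, Section 6] is of this kind.

### 3.3 Problem formulation and stationarity

Let $\alpha\in(0,1)$ be rational. For a feasible point $z=(x,l,p)$, put
$$
T_k=M^k\sum_e\frac{x_e^k}{r_e},\qquad E=\sum_kM^k\sum_e\frac{x_e^kp_e}{r_e},\qquad F_k=\alpha T_k+(1-\alpha)E .
$$
The JRRA problem [1, problem (4)] is to minimize $J=\max_kF_k$. We denote its infimum by $J^*$. The two *blocks* are $x$ and $(l,p)$.

We call $z$ **$\varepsilon$-stationary** if there is a probability vector $\theta$ such that
$$
\sum_k\theta_kF_k(z')\ge(1-\varepsilon)J(z)\tag{1}
$$
for every feasible $z'$ that differs from $z$ in at most one block.

Suppose $\varepsilon=0$ and $l,p>0$. Then $\theta$ is supported on bottleneck commodities, and each block minimizes the same Lagrangian. Since the constraints on the two blocks are separate, this gives the KKT conditions of the unsmoothed problem. Thus $\varepsilon$ is a scale-free KKT residual.

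## 4. Design-and-descent framework for joint optimization

The framework first selects routes through a linear design problem. It then refines the resulting point by BCD.

### 4.1 Resource allocation and linear reformulation

Fix a guess $Z>0$ for the optimum, and set
$$
T_0=\frac Z\alpha,\qquad E_0=\frac Z{1-\alpha},\qquad q_i=\min\Big\{\frac{P_i}n,\frac{E_0}{KT_0}\Big\},\qquad \Lambda=2\lceil\log_2(16nK)\rceil .
$$
The power $q_i$ is small enough to be granted to every link leaving $i$. It is also within a polynomial factor of the largest power that such a link needs. Spectral efficiency is logarithmic in power, so little is lost by prescribing, for $e=(i,j)$ at rate $r$, the efficiency
$$
\sigma_e(r)=\lfloor\log_2(2+g_eq_i/r)\rfloor\ge1 .
$$

A *mode* is a pair $a=(e,r)$, where $e=(i,j)$, $r\le2g_eP_i$, and
$$
r\in\{2^{u}M^k/(2T_0):\ 1\le k\le K,\ u=0,\dots,\lceil\log_2n\rceil\}.
$$
We view modes as parallel arcs from $i$ to $j$. A mode has a time $\tau(a)$, an energy $w(a)$, and a load vector $c(a)\in\mathbb R^{n+1}$:
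$$
\tau(a)=\frac1{6T_0r},\qquad w(a)=\frac1{4E_0g_e},\qquad c_0(a)=\frac r{\Lambda B\sigma_e(r)},\qquad c_i(a)=\frac r{2g_eP_i}\le1 .
$$
The other coordinates of $c(a)$ are zero. These functions extend additively to sets, walks and flows.

For $d,b\ge1$, a **$(d,b)$-design** is a set $S$ of modes together with an $s_k$–$t_k$ walk $\pi_k$ in $S$ for each $k$, such that
$$
M^k\tau(\pi_k)\le d\ \text{ for all }k,\qquad c(S)\le b\mathbf 1,\qquad \sum_kM^kw(\pi_k)\le db .
$$

**Theorem 1 (Linearization of the Shannon model).**

1. If $Z>J^*$, there is a $(1,1)$-design whose walks are simple paths.
2. Every $(d,b)$-design can be converted in polynomial time into a feasible point with $J\le7db\Lambda Z$.

*Proof sketch.* For the first claim, we round a near-optimal point to single paths and remove unnecessary rate. For the second, we keep the fastest mode on each link and scale all resources down by $\Lambda b$. The full proof is in Appendix A.

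### 4.2 Path routing subproblem

#### 4.2.1 Junction rounding for general networks

Fix $\delta\in(0,1/2)$. Constants in $O(\cdot)$ may depend on $\delta$. Set
$$
\kappa=\lceil\sqrt K\rceil,\quad H=\lceil1/\delta\rceil,\quad \omega=\lceil\kappa^{1/H}\rceil,\quad C=2H\omega,\quad L=\lceil\ln(20HN^3)\rceil .
$$
Combine time and energy into the length $\lambda=\tau+\kappa w$, and let $D_k=2/M^k$.

Let $U$ be the set of commodities not yet routed, and let $v_0$ be a node. The *label tree* consists of all sequences $u=((v_1,k_1),\dots,(v_j,k_j))$ with $0\le j\le H$, where each $v_i$ is a node and $k_i\in U$. We write $u'\succeq u$ if $u$ is a prefix of $u'$. A sequence of length $H$ is a *$k$-leaf* if $(v_H,k_H)=(t_k,k)$ and $D_{k_i}\le D_k$ for all $i$.

Introduce a variable $\xi_u\ge0$ for each $u$. For nonempty $u$, introduce a flow $f_u$ of value $\xi_u$ from $v_{j-1}$ to $v_j$, and put $f_\emptyset=0$. For all $u$ and all $k\in U$, require
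$$
\xi_\emptyset=1,\qquad \xi_u\le\xi_{\mathrm{parent}(u)}\ \text{ and }\ \lambda(f_u)\le D_{k_j}\xi_u\quad(u\neq\emptyset),\tag{2}
$$
$$
\sum_{u'\succeq u}c(f_{u'})\le C\xi_u\mathbf 1,\tag{3}
$$
$$
\sum_{k\text{-leaves }u'\succeq u}\xi_{u'}\le\xi_u,\qquad \sum_{k\text{-leaves }u'}\xi_{u'}=y_k .\tag{4}
$$
Take a second, inward copy of this system with the same variables $y_k$. In that copy, flows run from $v_j$ to $v_{j-1}$, and $s_k$ replaces $t_k$. The program $\mathrm{LP}(v_0,U)$ consists of both copies and the constraint $\sum_ky_k\ge\kappa$. It has size $N^{O(H)}$.

To *sample* a flow $f$ of value $\xi>0$ with respect to at most three nonnegative weight functions, decompose $f$ into simple paths and cycles. Draw a path $\pi$ in proportion to its flow, conditioned on $\phi(\pi)\le6\phi(f)/\xi$ for each weight function $\phi$. If the endpoints coincide, take the empty path. By Markov's inequality the condition has probability at least $1/2$. A simple path leaves each node at most once. Hence
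$$
\mathbb E\,c(\pi)\le2c(f)/\xi,\qquad c_i(\pi)\le1\ \text{ for every node }i.\tag{5}
$$

A *trial* on a label tree keeps the root. It then keeps each child $u'$ of a kept sequence $u$ independently with probability $\xi_{u'}/\xi_u$. Finally, it samples $f_u$ with respect to $\lambda$ and $c_0$, independently for each kept $u\ne\emptyset$.

**Algorithm 1 (Junction rounding).** Start with $U=\{1,\dots,K\}$ and $S=\emptyset$.

1. While $\mathrm{LP}(v_0,U)$ is feasible for some $v_0$:
   - Sort the $y_k$ in decreasing order and choose $j$ with $jy_{(j)}\ge\kappa/(1+\ln K)$. Let $U'$ be the first $j$ commodities.
   - Run $R=\lceil(H+1)L/y_{(j)}\rceil$ trials on each tree, and add all sampled paths to $S$.
   - Route each $k\in U'$ through $v_0$ along the branches of one kept $k$-leaf in each tree. Report failure if such a leaf is missing. Remove $U'$ from $U$.
2. Find unit $s_k$–$t_k$ flows $f_k$, for $k\in U$, with
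$$
M^k\tau(f_k)\le1,\quad c_0(f_k)\le1,\quad \sum_{k\in U}M^kw(f_k)\le1,\quad \sum_{k\in U}c(f_k)\le2\kappa\mathbf 1 .\tag{6}
$$
Report failure if none exist. Route each $k\in U$ on an independent sample of $f_k$ with respect to $\tau,w,c_0$, and add these paths to $S$.

#### 4.2.2 Buy-at-bulk routing for disk networks

In *nonuniform buy-at-bulk*, each edge of an undirected graph has a nonnegative price and length. One chooses a path for each of $K$ pairs. The cost is the price of the union of the paths plus the demand-weighted sum of their lengths. Let $\beta$ be a ratio achievable in polynomial time. For arbitrary demands, one may take $\beta=O(\log^4(2K))$ [11, Theorem 1.1], or $\beta=O(\log(2K))$ deterministically [12, Theorem 1.1].

That problem has no node budgets. We restore them by moving the solution onto a subgraph of small out-degree.

**Lemma 1 (Low-degree backbone).** Let $\Theta=81(1+\lceil\log_2n\rceil)$. Every disk network has a subgraph of out-degree at most $\Theta$, computable in polynomial time, with the following property. For each link $(u,v)$, the subgraph contains a $u$–$v$ walk of at most $\Theta$ links, none longer than $(u,v)$.

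*Proof.* See Appendix C.1.

**Algorithm 2 (Buy-at-bulk routing).** Start with $U=\{1,\dots,K\}$.

1. Merge each pair of opposite modes of equal rate into an undirected edge. Subdivide parallel edges if necessary.
2. While $U\ne\emptyset$, run the buy-at-bulk algorithm for $U$ with demands $M^k$, prices $c_0$ and lengths $\tau/|U|+w$. Keep the paths with $M^k\tau(\pi_k)\le6\beta$, and remove their commodities from $U$.
3. Orient the paths. Replace each used mode $(e,r)$ by the backbone walk for $e$, with every link at rate $r$. Keep only the fastest mode on each link.

### 4.3 Overall BCD framework

Let $\Phi_\nu=\nu^{-1}\ln\sum_ke^{\nu F_k}$. This is the smoothed objective of [1] with $\mu=\alpha\nu$. It satisfies $J\le\Phi_\nu\le J+\nu^{-1}\ln K$.

**Lemma 2 (Block structure).**

1. Each $F_k$ is linear in $x$ and convex in $(\ln l,\ln p)$.
2. For $\eta\in(0,1/2]$ and $e=(i,j)$, put $l_e^\circ=B/m$ and $p_e^\circ=\min\{P_i/n,\ \eta l_e^\circ/g_e\}$. Replacing $(l,p)$ by $(1-\eta)(l,p)+\eta(l^\circ,p^\circ)$ preserves feasibility and multiplies each $F_k$ by at most $1/(1-\eta)$.

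*Proof.* See Appendix D.1.

**Algorithm 3 (Design and descent).** The input includes a tolerance $\varepsilon\in(0,1)$.

1. Let $\bar z$ use arbitrary paths with $l_e=B/m$ and $p_e=P_i/n$. Let $Z_-=(1-\alpha)M^1/(2\max_eg_e)$.
2. For each power of two $Z\in[Z_-,2J(\bar z)]$, run Algorithm 1, or Algorithm 2 in a disk network. Convert each design found by Theorem 1, taking the least admissible $d$ and then the least admissible $b$.
3. Take the cheapest of these points and $\bar z$. Apply Lemma 2 with $\eta=1/2$ to obtain $z=z^0$.
4. Start a *phase*: set $J_0=J(z)$, $\nu=18(1+\ln K)/(\varepsilon J_0)$ and $\zeta=\varepsilon^2/(162\nu)$.
5. Minimize $\Phi_\nu$ over each block separately, to additive accuracy $\zeta/2$, keeping $l,p>0$. If neither update lowers $\Phi_\nu$ by at least $\zeta/2$, output $z$. Otherwise accept one that does.
6. If $J(z)<J_0/2$, go to Step 4. Otherwise go to Step 5.

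## 5. Theoretical analysis and approximation guarantees

We analyze the two routing algorithms and the descent stage, and then combine them.

### 5.1 Approximation of network-layer routing algorithms

**Theorem 2 (General networks).** Algorithm 1 runs in polynomial time. If $Z>J^*$, then with probability at least $1-1/N$ it returns a $(d,b)$-design with $d=O(1)$ and $b=O(K^{1/2+\delta}\log N)$.

*Proof sketch.* Each pass of Step 1 adds load $O(CL\log(2K)/\kappa)$ per commodity routed. When Step 1 ends, the remaining paths of a $(1,1)$-design overlap so little that they satisfy (6). The full proof is in Appendix B.

**Theorem 3 (Disk networks).** If $Z>J^*$, Algorithm 2 makes at most $1+\log_2K$ buy-at-bulk calls. It returns a $(d,b)$-design with $d=6\beta\Theta$ and $b=6\beta\Theta(1+\log_2K)$.

*Proof sketch.* Each call routes at least half of the remaining commodities. The backbone bounds the node loads. The full proof is in Appendix C.2.

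A guess $Z$ for which Algorithm 2 needs more calls is discarded.

### 5.2 Convergence of the descent stage

**Theorem 4 (Iteration complexity).** Steps 4–6 output an $\varepsilon$-stationary point $z$ with $J(z)\le(1+\varepsilon)J(z^0)$. They execute Step 5
$$
O\Big(\varepsilon^{-3}\log(2K)\,\log\frac{2J(z^0)}{J^*}\Big)
$$
times, and each execution takes polynomial time.

*Proof sketch.* At termination, the softmax weights nearly satisfy (1) against all competitors of comparable cost. A small correction, obtained by Lagrangian duality, extends this to every competitor. The full proof is in Appendix D.2.

### 5.3 Global guarantee of the overall framework

**Theorem 5 (Global approximation and stationarity).** Fix $\delta\in(0,1/2)$. Algorithm 3 runs in time polynomial in the input length and $1/\varepsilon$. It returns a feasible point $z$, with $l,p>0$, that is $\varepsilon$-stationary for the unsmoothed problem. Moreover, $J(z)\le\rho J^*$, where:

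1. in every network, $\rho=O(K^{1/2+\delta}\log^2N)$, with probability at least $1-1/N$;
2. in every disk network, $\rho=O(\log^6N)$, deterministically.

In both cases the number of outer BCD iterations is $O(\varepsilon^{-3}\log(2K)\log(2\rho))$, with the same probability. The ratio and the iteration bound do not depend on $\alpha$, the gains, the demands or the budgets.

*Proof.* Every active link has $p_e/r_e\ge(\ln2)/g_e$, so $J^*\ge Z_-$. Hence some guess satisfies $J^*<Z\le2J^*$. Theorem 1 and Lemma 2 then give $J(z^0)\le28db\Lambda J^*$, where $\Lambda=O(\log N)$.

In general networks, Theorem 2 gives $db=O(K^{1/2+\delta}\log N)$. In disk networks, Theorem 3 gives $db=O(\beta^2\log^3N)$, and we take $\beta$ from [12]. Theorem 4 yields the ratio, stationarity and the iteration bound. In every run, $\log(J(z^0)/J^*)\le\log(2J(\bar z)/Z_-)$ is polynomial in the input length, so the running time is always polynomial. ∎

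**Remark 1 (Dependence on the buy-at-bulk algorithm).** Using [11] instead of [12] gives $\rho=O(\log^{12}N)$ in disk networks. The general bound uses neither result.

## 6. Worst-case instances and limits of approximation

### 6.1 Case study

Consider one commodity and a three-node disk network. The direct link has gain $1$, and a distant relay offers two links of gain $g$. Route through the relay, give its two links optimal resources, and give the other links none. Such an optimum exists because the delay diverges when any of the four resources tends to zero.

Neither block can improve this point, and LSE smoothing is exact for $K=1$. The cost is at least $(1-\alpha)M^1/g$, whereas the cost of the direct route does not depend on $g$. As $g\to0$, this fixed point of exact BCD becomes arbitrarily worse than the optimum.

### 6.2 Optimality of the exponent

The *Strongish Planted Clique Hypothesis* [17, Hypothesis 1] asserts the following for some $\delta_0\in(0,1/2)$. No algorithm running in time $n_0^{o(\log n_0)}$ accepts $G(n_0,1/2)$ with probability at most $1/3$, yet accepts with probability at least $2/3$ once a random clique of size $\lceil n_0^{\delta_0}\rceil$ is planted.

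**Theorem 6 (Hardness of approximation).** Assume this hypothesis, and fix $\delta\in(0,1/2)$ and $c>0$. No randomized polynomial-time algorithm finds, with probability at least $2/3$, a feasible point of cost $O(K^{1/2-\delta}\log^cN)\,J^*$ in every network. This holds even for acyclic networks with $\alpha=1/2$ and equal gains, demands and power budgets.

*Proof sketch.* We encode small vertex sets as chains of links. With a planted clique, $2\sqrt K$ chains serve all commodities. Without one, nearly $K$ chains must share the bandwidth. The full proof is in Appendix E.

## 7. Conclusion

The stationarity guarantee of [1] can be strengthened to a polynomial-time guarantee that also bounds the ratio to the global optimum. The ratio is polylogarithmic in disk networks. In general networks its exponent in $K$ is arbitrarily close to $1/2$, which is optimal under the Strongish Planted Clique Hypothesis.

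Like [1, Theorem 6], these results concern the arc-based formulation. They are worst-case bounds with large constants, and we report no experiments. The best ratio for disk networks remains open.

## Appendix A. Theoretical proofs for the linear reformulation

### A.1 Proof of Theorem 1, part 1

Take a feasible point with $J\le Z$, so that $T_k\le T_0$ and $E\le E_0$.

**1) Single paths.** Let $E_k$ be the contribution of commodity $k$ to $E$. Decompose $x^k$ into simple paths and cycles. The flow-weighted average over its paths $\pi$ of
$$
\frac{M^k}{T_k}\sum_{e\in\pi}\frac1{r_e}+\frac{M^k}{E_k}\sum_{e\in\pi}\frac{p_e}{r_e}
$$
is at most $2$. Route $k$ on a path $\pi_k$ where this quantity is at most $2$. All delays are now at most $2T_0$, and the energy is at most $2E_0$.

**2) Trimming the rates.** For a used link $e=(i,j)$, let $M_e$ be the largest demand on it. Then $r_e\ge M_e/(2T_0)$. Scale $(l_e,p_e)$ down until the rate is the largest number $2^uM_e/(2T_0)\le r_e$ with $u\in\{0,\dots,\lceil\log_2n\rceil\}$. The rate is homogeneous in $(l_e,p_e)$, so the energy is unchanged.

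Either the rate falls by a factor less than $2$, or each commodity now spends at most $2T_0/n$ on $e$. Thus all delays are at most $6T_0$. From here on, $l_e,p_e,r_e$ denote the new values. We have $r_e\le nM_e/T_0$ and $p_eM_e/r_e\le2E_0$. Therefore
$$
p_e\le\min\{P_i,\ 2nE_0/T_0\}\le2nKq_i .\tag{7}
$$

**3) Bounding the loads.** Let $s=r_e/l_e$. Since $(e^t-1)/t\ge e^{t/2}$ for $t>0$,
$$
\frac{g_ep_e}{r_e}=\frac{2^s-1}s\ge(\ln2)\,2^{s/2}\ge\tfrac12\,2^{s/2}.\tag{8}
$$
In particular, $r_e/g_e\le2p_e$ and $1/g_e\le2p_e/r_e$. So each $(e,r_e)$ is a mode, every node load is at most $1$, and $\sum_kM^kw(\pi_k)\le1$.

Write $\sigma=\sigma_e(r_e)$. By (7) and (8),
$$
2^{s/2}\le4nK\,g_eq_i/r_e\le8nK\,2^\sigma .
$$
As $\sigma\ge1$, this gives $s\le2\sigma+2\log_2(8nK)\le\Lambda\sigma$. Hence $c_0(e,r_e)\le l_e/B$, and the bandwidth load is at most $1$. ∎

### A.2 Proof of Theorem 1, part 2

Keep the fastest mode on each link and delete cycles from the walks. This increases no time, energy or load. Put $\gamma=\Lambda b$, and note that $\Lambda\ge10$. For each remaining mode $(e,r)$, with $e=(i,j)$ and $\sigma=\sigma_e(r)$, set
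$$
l_e=\frac r{\gamma\sigma},\qquad p_e=\frac{l_e(2^\sigma-1)}{g_e}.
$$
The resulting rate is $r/\gamma$. Since $2^\sigma-1\le1+g_eq_i/r$ and $\sigma\geq1$, we have $p_e\le(r/g_e+q_i)/\gamma$.

The total bandwidth is at most $\Lambda Bb/\gamma=B$. Node $i$ uses power at most $(2b+1)P_i/\gamma\le P_i$. Each delay is at most $6d\gamma T_0$. The energy per bit on $e$ is at most $1/g_e+q_i/r$, so
$$
E\le4dbE_0+\frac{E_0}{KT_0}\cdot K\cdot6dT_0\le10dbE_0 .
$$
Thus $J\le(6\Lambda+10)dbZ\le7db\Lambda Z$. ∎

## Appendix B. Theoretical proofs for junction rounding

We prove Theorem 2. Fix a $(1,1)$-design $S^*$ with simple paths $\pi_k^*$. Call $k$ *light* if $M^kw(\pi_k^*)\le1/\kappa$. Fewer than $\kappa$ commodities are not light, and every light $k$ has $\lambda(\pi_k^*)\le D_k$.

We use the following Chernoff bound. If $X$ is a sum of independent variables in $[0,\Gamma]$, then $\mathbb Ee^{X/\Gamma}\le e^{(e-1)\mathbb EX/\Gamma}$, and so
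$$
\Pr[X>2\,\mathbb EX+\Gamma L]\le e^{-L}.\tag{9}
$$

**1) A busy node gives a feasible program.** Suppose that $v_0$ lies on $\pi_k^*$ for $\kappa$ light commodities of $U$. We show that $\mathrm{LP}(v_0,U)$ is feasible with $y_k=1$ for these commodities and $y_k=0$ otherwise. We treat the outward copy; the inward copy is symmetric.

Take a $\lambda$-shortest-path arborescence from $v_0$ in $S^*$. Its path to each of these destinations $t_k$ has length at most $D_k$. List the $\kappa$ commodities in the depth-first preorder of their destinations. For each arc $a$, the commodities whose destinations lie below $a$ form an interval $I_a$.

The whole list is the group of depth $0$. Recursively split each group into at most $\omega$ nonempty intervals, so that groups of depth $j$ have size at most $\omega^{H-j}$. For a group $Q$ of positive depth, let $v(Q)$ be the lowest common ancestor of its destinations, and let $k(Q)\in Q$ minimize $D_k$. For the top group, put $v(Q)=v_0$.

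The labels $(v(\cdot),k(\cdot))$ along the chain of groups leading to $Q$ form a sequence $u(Q)$. Groups of equal depth are disjoint, so distinct groups give distinct sequences. Set $\xi_{u(Q)}=1$. For $Q$ with parent $Q'$, let $f_{u(Q)}$ be the arborescence path from $v(Q')$ to $v(Q)$. Set all other variables to zero.

This path is part of the path to $t_{k(Q)}$, so (2) holds. Each of the $\kappa$ commodities has exactly one $k$-leaf of value $1$, so (4) holds.

If $f_{u(Q)}$ uses $a$, then $Q\subseteq I_a$, and $Q'$ is either the top group or not contained in $I_a$. At each depth, at most two groups meet $I_a$ without being contained in it. So $a$ is used at most $2\omega H=C$ times. Since $c(S^*)\le\mathbf 1$, (3) holds.

**2) Coverage in one pass.** The index $j$ in Step 1 exists because $\sum_ky_k\ge\kappa$ and $\sum_{j\le K}1/j\le1+\ln K$. Also $y_k\le1$ by (4). Therefore
$$
L\le R=O\big(L\log(2K)\,|U'|/\kappa\big).\tag{10}
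$$
There are at most $K$ passes, so the algorithm runs in polynomial time.

Let $X$ count the kept $k$-leaves in one trial. Then $\mathbb EX=y_k$. Two distinct leaves $u',u''$ with longest common prefix $u$ are both kept with probability $\xi_{u'}\xi_{u''}/\xi_u$. A leaf has $H$ proper prefixes, so (4) gives $\mathbb EX^2\le(H+1)y_k$. Thus
$$
\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{y_k}{H+1}.
$$
For $k\in U'$, all $R$ trials on a given tree miss $k$ with probability at most $e^{-L}$.

The walk of $k$ consists of $2H$ sampled paths, each of $\lambda$-length at most $6D_k$. Hence
$$
M^k\tau(\pi_k)\le24H,\qquad M^kw(\pi_k)\le24H/\kappa .\tag{11}
$$

**3) Load in one pass.** Fix a tree and a coordinate $i\in\{0,\dots,n\}$. For $\xi_u>0$, let $\varphi(u)=\xi_u^{-1}\sum_{u'\succeq u}c_i(f_{u'})$. By (3), $\varphi(u)\le C$. Let $Y_j$ be the sum of $\varphi(u)$ over the kept sequences of length $j$ in all $R$ trials. Then $Y_0\le RC$.

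Given the choices up to depth $j-1$, the variable $Y_j$ is a sum of independent variables in $[0,C]$ with mean at most $Y_{j-1}$. By (9), $Y_j\le2Y_{j-1}+CL$ except with probability $e^{-L}$. As $H$ is constant and $R\ge L$, all $Y_j$ are then $O(CR)$.

Given all kept sequences, the sampled paths are independent. Their loads lie in $[0,6C]$ by (3), (5) and the conditioning on $c_0$. Their total load has mean at most $2\sum_jY_j$ by (5). One more application of (9) bounds it by $O(CR)$.

By (10), all passes together add load
$$
O\big(CL\log(2K)\,K/\kappa\big)=O\big(K^{1/2+\delta}\log N\big)
$$
in each coordinate, because $C=O(K^{\delta/2})$.

**4) The remaining commodities.** When Step 1 ends, part 1) shows that each node lies on fewer than $\kappa$ paths $\pi_k^*$ of light commodities in $U$. So each mode of $S^*$ lies on fewer than $2\kappa$ paths $\pi_k^*$ with $k\in U$. These paths therefore satisfy (6).

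The sampled paths have $M^k\tau(\pi_k)\le6$, $c(\pi_k)\le6\cdot\mathbf 1$ and $\sum_{k\in U}M^kw(\pi_k)\le6$. By (5) and (9), their total load in a given coordinate is at most $8\kappa+6L$, except with probability $e^{-L}$.

**5) Conclusion.** We have excluded at most $K\big(2K+2(H+1)(n+1)\big)+n+1\le7HN^2$ events. Each has conditional probability at most $e^{-L}$, so their union has probability less than $1/N$. By (11), $\sum_kM^kw(\pi_k)\le24H\kappa+6$. We obtain a design with $d=24H$ and $b=O(K^{1/2+\delta}\log N)$. ∎

## Appendix C. Theoretical proofs for disk networks

### C.1 Proof of Lemma 1

**1) Construction.** Around each node, divide the plane into eight half-open cones of angle $45^\circ$. Draw an arc to a nearest node in each nonempty cone.

Next, order the nodes by a depth-first traversal of the quadtree of half-open dyadic squares. The nodes in any dyadic square are consecutive in this order. Draw arcs in both directions between nodes whose positions differ by a power of two.

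Discard all arcs that are not links of the network. The out-degree is at most $8+2\lceil\log_2n\rceil\le\Theta$.

**2) Cone routes.** Let $(u,v)$ be a link of length $\ell$. From the current node $a\neq v$, starting at $u$, follow the cone arc $(a,a')$ in the cone containing $v$. We have $|aa'|\le|av|$, and the angle at $a$ is less than $60^\circ$. The law of cosines gives $|a'v|<|av|$. Thus the route reaches $v$, stays within distance $\ell$ of $v$, and uses only arcs of length at most $\ell$. All such arcs are links.

**3) Shortcuts.** Consider the dyadic squares with side in $(\ell/4,\ell/2]$. The route meets at most $81$ of them, and each has diameter less than $\ell$. Two nodes in one square are joined inside it by at most $\lceil\log_2n\rceil$ order arcs, by binary expansion of the difference of their positions.

From the current node, move in this way to the last node of the route in the same square, and then take the next cone arc. No square is entered twice, so the walk has at most $\Theta$ links. ∎

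### C.2 Proof of Theorem 3

All $P_i$, and hence all $q_i$, are equal. So opposite modes of equal rate have the same $\tau$, $w$ and $c_0$, and Step 1 is well defined.

For every nonempty $U$, a $(1,1)$-design gives a buy-at-bulk solution of cost at most $3$. The computed solution therefore has price at most $3\beta$ and satisfies
$$
\sum_{k\in U}M^kw(\pi_k)\le3\beta,\qquad \sum_{k\in U}M^k\tau(\pi_k)\le3\beta|U| .
$$
At least half of its paths are kept, so there are at most $R'=1+\log_2K$ calls. After orientation, the bandwidth load is at most $6\beta R'$, and $\sum_kM^kw(\pi_k)\le3\beta R'$.

If $e'$ lies on the backbone walk for $e$, then $g_{e'}\ge g_e$. Hence $(e',r)$ is a mode whenever $(e,r)$ is, and its $\tau$, $w$ and $c_0$ are no larger. Step 3 thus multiplies the time, energy and bandwidth bounds by at most $\Theta$. Finally, at most $\Theta$ modes leave any node $i$, and each has $c_i\le1$. This gives the stated $d$ and $b$. ∎

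## Appendix D. Theoretical proofs for the descent stage

### D.1 Proof of Lemma 2

**1) Convexity.** Linearity in $x$ is immediate. The function $\psi(t)=\ln\ln(1+e^t)$ has derivative $y/((1+y)\ln(1+y))$, where $y=e^t$. The reciprocal of this expression has $y$-derivative $(y-\ln(1+y))/y^2>0$. So $\psi$ is concave. It follows that
$$
\ln r_e=\ln l_e+\psi(\ln g_e+\ln p_e-\ln l_e)-\ln\ln2
$$
is concave in $(\ln l_e,\ln p_e)$. Both $1/r_e$ and $p_e/r_e$ are exponentials of convex functions, and hence convex.

**2) Mixing.** The allocation $(l^\circ,p^\circ)$ is feasible, so the mixture $(l',p')$ is feasible. The rate is concave in $(l_e,p_e)$, so $r'_e\ge(1-\eta)r_e+\eta r_e^\circ$. On an active link this gives
$$
\frac1{r'_e}\le\frac1{(1-\eta)r_e},\qquad \frac{p'_e}{r'_e}\le\max\Big\{\frac{p_e}{r_e},\frac{p_e^\circ}{r_e^\circ}\Big\}.
$$
Since $g_ep_e^\circ/l_e^\circ\le\eta$ and $y/\ln(1+y)\le1+y$, we have $p_e^\circ/r_e^\circ\le(1+\eta)(\ln2)/g_e\le(1+\eta)p_e/r_e$. The claim follows from $1+\eta\le1/(1-\eta)$. ∎

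### D.2 Proof of Theorem 4

**1) Counting iterations.** Throughout a phase, $0<J\le\Phi_\nu\le(1+\varepsilon/18)J_0\le2J_0$. A phase therefore accepts at most $4J_0/\zeta=O(\varepsilon^{-3}\log(2K))$ updates. Each new phase at least halves $J_0$, so there are at most $1+\log_2(J(z^0)/J^*)$ phases. This also proves the cost bound.

**2) Solving the blocks.** The routing block minimizes a convex function over a rational polytope. For the resource block, apply Lemma 2 with $\eta=\zeta/(16J_0)$. At a point with $\Phi_\nu\le2J_0$, mixing raises each $F_k$, and hence $\Phi_\nu$, by at most $4\eta J_0=\zeta/4$.

It thus suffices to minimize to accuracy $\zeta/4$ subject to $(l,p)\ge\eta(l^\circ,p^\circ)$. In logarithmic coordinates this region is convex, has polynomial diameter, and contains a cube of side $\ln(1/\eta)$. The objective is convex and at most exponentially large on it. The ellipsoid method [18] solves both blocks in time polynomial in the input length and $1/\varepsilon$.

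**3) Competitors of comparable cost.** Let $z$ be the output. Write $F=(F_k(z))_k$ and $J=J(z)\ge J_0/2$. Regard $\Phi_\nu$ as a function on $\mathbb R^K$, and let $\hat\theta=\nabla\Phi_\nu(F)$. This is a probability vector, and $\Phi_\nu(F)-\hat\theta\cdot F$ equals its entropy divided by $\nu$. Hence
$$
\hat\theta\cdot F\ge J-\nu^{-1}\ln K\ge(1-\varepsilon/9)J .
$$

For block $j\in\{1,2\}$, let $\mathcal C_j$ be the set of vectors $y$ with $y\ge(F_k(z'))_k$ for some feasible $z'$ that has positive resources and agrees with $z$ outside block $j$. By Lemma 2, $\mathcal C_j$ is convex. It contains $F$ and consists of nonnegative vectors. By the stopping rule, $\Phi_\nu\ge\Phi_\nu(F)-\zeta$ on $\mathcal C_j$.

Take $y\in\mathcal C_j$ with $y\le2J\mathbf 1$. The second derivative of $\Phi_\nu$ in a direction $v$ is at most $\nu\|v\|_\infty^2$. For $s\in(0,1]$, therefore,
$$
-\zeta\le\Phi_\nu(F+s(y-F))-\Phi_\nu(F)\le s\,\hat\theta\cdot(y-F)+2s^2\nu J^2 .
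$$
Choose $s=\varepsilon/(18\nu J)\le1$. Then $\zeta/s=2s\nu J^2=\varepsilon J/9$, and so $\hat\theta\cdot y\ge(1-\varepsilon/3)J$.

**4) All competitors.** The point $F$ satisfies $y\le2J\mathbf 1$ strictly. By Lagrangian duality, there is a vector $\chi_j\ge0$ with
$$
(\hat\theta+\chi_j)\cdot y\ge(1-\varepsilon/3)J+2J\|\chi_j\|_1\qquad\text{for all }y\in\mathcal C_j .
$$
Taking $y=F$ gives $\|\chi_j\|_1\le\varepsilon/3$. Let $\theta$ be $\hat\theta+\chi_1+\chi_2$, normalized to sum to one. Every $y\in\mathcal C_1\cup\mathcal C_2$ is nonnegative, so
$$
\theta\cdot y\ge\frac{1-\varepsilon/3}{1+2\varepsilon/3}\,J\ge(1-\varepsilon)J .
$$
Letting $\eta\to0$ in Lemma 2 extends this to competitors with some zero resources. This proves (1). ∎

## Appendix E. Theoretical proofs for the lower bound

We prove Theorem 6. Given a graph $G$ on $n_0$ vertices, with $n_0$ large, set
$$
\kappa=2\big\lceil(\log_2n_0)^{(c+1)/\delta}\big\rceil,\qquad \ell=16+\big\lceil2\sqrt{\log_2\kappa}\big\rceil,\qquad t=\lfloor\kappa/\log_2n_0\rfloor .
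$$
Fix $2\kappa$ disjoint *parts* of $\lfloor n_0/(2\kappa)\rfloor$ vertices each. Call half of them left and half right. A *label* is an $\ell$-subset of a part. A left label and a right label are *compatible* if all $\ell^2$ pairs between them are edges of $G$. A *cover* is a set of labels that contains a compatible pair for every choice of a left part and a right part.

**1) The planted case.** The number of clique vertices in a part is hypergeometric with mean $\Omega(n_0^{\delta_0}/\kappa)$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ every part contains at least $\ell$ of them. There is then a cover with $2\kappa$ labels.

**2) The random case.** Suppose a cover has at most $\kappa t/2$ labels. Then there are $\kappa/2$ left parts and $\kappa/2$ right parts that each hold between $1$ and $t$ of its labels. The number of ways to choose such parts and labels is at most $2^{2\kappa}n_0^{\ell t\kappa}\le2^{2\kappa+\ell\kappa^2}$.

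Fix one choice. A given pair of parts has compatible chosen labels with probability at most $t^22^{-\ell^2}\le2^{-\ell^2/2}$. Different pairs of parts involve disjoint sets of vertex pairs, so these events are independent. All $\kappa^2/4$ of them occur with probability at most $2^{-\ell^2\kappa^2/8}\le2^{-2\ell\kappa^2}$. By a union bound, with probability $1-o(1)$ every cover has more than $\kappa t/2$ labels.

**3) The network.** If the set of all labels is not a cover, reject $G$. Otherwise create a source for each left part, a destination for each right part, and a node for each label. Add the following links:

- a private directed chain of $\kappa$ links from each source to each label of its part;
- a private directed chain of $\kappa$ links from each right label to the destination of its part;
- one link from each left label to each compatible right label.

There is one commodity for each source and destination, so $K=\kappa^2$. With $m$ the number of links, set $B=M^k=1$, $P_i=1/K$, $g_e=mK$ and $\alpha=1/2$. Write $s=\log_2(1+m)$ and $T=\max_kT_k$. Since $p_e\le1/K$, every feasible point has $E\le T$. Hence $T/2\le J\le T$.

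**4) A small cover gives a small cost.** A cover with $2\kappa$ labels routes all commodities on at most $3\kappa^2$ links. Give each of these links $l_e=1/(3\kappa^2)$ and $p_e=l_e/K$. This is feasible, and each rate is $s/(3\kappa^2)$. Each path has at most $3\kappa$ links, so $J^*\le9\kappa^3/s$.

**5) A small cost gives a small cover.** The rate increases in both resources. So every feasible point satisfies
$$
r_e\le(l_e+1/m)\log_2(1+m^2)\le2s\,(l_e+1/m),
$$
and $\sum_er_e\le4s$.

Each commodity has a path with $\sum_e1/r_e\le T$. Thus the labels whose chains satisfy $\sum_e1/r_e\le T$ form a cover. By the Cauchy–Schwarz inequality, each such chain has $\sum_er_e\ge\kappa^2/T$. The chains are link-disjoint, so this cover has at most $4sT/\kappa^2$ labels. In the random case it follows that $J^*\ge\kappa^3t/(16s)$ with probability $1-o(1)$.

**6) Conclusion.** The two cases differ by a factor $t/144$. The network has size $N=n_0^{O(\ell)}$, so $\log N=O(\log^2n_0)$ and
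$$
K^{1/2-\delta}\log^cN=O(\kappa/\log^2n_0)=o(t).
$$
Run the assumed algorithm a constant number of times, and evaluate the cost of each feasible output within a factor of two. This distinguishes the two cases in time $n_0^{O(\ell)}=n_0^{O(\sqrt{\log\log n_0})}$, contradicting the hypothesis. ∎
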